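\documentclass[10pt,reqno]{amsart}
\usepackage[hmargin=1in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}^x}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title[A Shooting Proof for the Perpetual American Put]{A Shooting Proof of Convexity and Smooth Fit for the Perpetual American Put with Level Dependent Volatility and Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Bayraktar's theorem that, under level dependent volatility and compound Poisson jumps, the perpetual American put has an optimal exercise threshold and a convex $C^1$ price which solves the quasi-variational inequality classically. The threshold is found by shooting, and one sign argument yields both the convexity and the inequality in the exercise region.
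\end{abstract}

\maketitle

\section{Introduction}

Let $B$ be a Brownian motion and $N$ an independent Poisson random measure with mean measure $\lambda\,dt\,\nu(dz)$, where $\lambda\geq0$ and $\nu$ is a probability measure on $(0,\infty)$ with finite mean $\xi$. Fix an interest rate $r>0$ and a continuous function $\sigma:(0,\infty)\to(0,\infty)$, and put
\[
q:=r+\lambda,\qquad \mu:=q-\lambda\xi,\qquad a(x):=\tfrac12\sigma^2(x)x^2 .
\]
The stock price is the weak solution of
\begin{equation}\label{eq:X}
dX_t=\mu X_t\,dt+\sigma(X_t)X_t\,dB_t+X_{t-}\int_0^\infty(z-1)\,N(dt,dz),\qquad X_0=x .
\end{equation}
Between its jumps it moves like the diffusion
\begin{equation}\label{eq:X0}
dX^0_t=\mu X^0_t\,dt+\sigma(X^0_t)X^0_t\,dB_t,\qquad X^0_0=x,
\end{equation}
with generator $\A u:=au''+\mu xu'$. Both processes are absorbed if they reach zero, so we read $\sigma(x)x$ and $a(x)$ as $0$ at $x=0$. Neither explodes, since $e^{-\mu t}X^0_t$ is a nonnegative local martingale. As in \cite{Bay}, we assume that zero is a natural or an exit-not-entrance boundary for $X^0$. For a strike $K>0$ and $h(x):=(K-x)^+$, the price of the perpetual put is
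\begin{equation}\label{eq:V}
V(x):=\sup_\tau\E\left\{e^{-r\tau}h(X_\tau)\right\}.
\end{equation}
The supremum is over stopping times, and discounted terminal payoffs are zero on $\{\tau=\infty\}$.

The main theorem of Bayraktar \cite{Bay} says that $V$ is convex, that it is optimal to exercise as soon as $X\leq l_\infty$ for a certain $l_\infty\in(0,K)$, and that $V$ is a classical solution of the quasi-variational inequality with smooth fit at $l_\infty$. It also identifies $V$ as the limit of the iterates of an optimal stopping operator $J$ for $X^0$. This extends the work of Ekstr\"om \cite{Eks} on the constant elasticity of variance (CEV) model without jumps. We reprove all of these statements in Theorem~\ref{thm:main}.

The proof in \cite{Bay} has two substantial parts. The first shows that $J$ preserves convexity, by a discrete exercise approximation and Hobson's coupling of three diffusions \cite{Hob}. The second computes the value of each threshold rule from the Green function of $X^0$ and solves the resulting integral equation for the threshold, using the boundary behavior of the fundamental solutions and treating $\xi>1$ and $\xi\leq1$ separately. We need neither part. We impose smooth fit as the \emph{initial condition} of a linear ordinary differential equation and move the initial point until the solution stays in $[0,K]$. We then show that one function, $\Phi$ in \eqref{eq:Phi}, is nonnegative. To the right of the threshold this is convexity, and to the left it is the variational inequality. Probability enters only through It\^o's formula and optional sampling. We do not use the assumption of \cite{Bay} that $\infty$ is a natural boundary, nor the boundedness of $\sigma$ invoked in its coupling step.

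The operator $J$, its iteration and the final verification are taken from \cite{Bay}, which follows the quickest detection literature \cite{BDK,DPS}. Shooting with two disjoint open sets is a classical method \cite{HM}, and shooting has been applied to free boundaries in stochastic control, for instance in \cite{CHS}. The idea of studying convexity through $au''$ divided by the scale density appears in Alvarez \cite{Alv} for $r$-harmonic functions of a diffusion. Our contribution is to combine these devices, and to run the sign argument across the free boundary with a convex source term.

Other approaches give parts of the theorem under different hypotheses. Ekstr\"om and Tysk \cite{ET} and Al-Hadad and Palmowski \cite{AP} obtain convexity in jump models from parabolic regularity and a maximum principle; in our setting their assumptions require $\sigma$ to be bounded and $x\sigma(x)$ to be Lipschitz. The smooth fit criterion of Alili and Kyprianou \cite{AK} concerns exponential L\'evy processes, and so covers \eqref{eq:X} when $\sigma$ is constant.

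The next section is arranged as follows. For a convex $f$ with $h\leq f\leq K$, Lemma~\ref{lem:shoot} constructs a candidate for $Jf$, Lemma~\ref{lem:sign} proves the inequalities it must satisfy, and Lemma~\ref{lem:verify} verifies it. The theorem then follows from the contraction principle.

\section{Proof of the Main Result (Theorem~\ref{thm:main})}

Let $\cC$ be the set of convex functions $f$ on $[0,\infty)$ with $h\leq f\leq K$. Every such function is continuous and nonincreasing, and $f(0)=K$. For $f\in\cC$ define $Sf(x):=\int_0^\infty f(xz)\,\nu(dz)$ and
\begin{equation}\label{eq:J}
Jf(x):=\sup_\tau\E\left\{\int_0^\tau e^{-qt}\lambda Sf(X^0_t)\,dt+e^{-q\tau}h(X^0_\tau)\right\},
\end{equation}
where $\tau$ runs over the stopping times of the filtration carrying \eqref{eq:X0}.

In the three lemmas below we fix $f\in\cC$ and write $g:=\lambda Sf$. Then
\begin{equation}\label{eq:g}
g\text{ is continuous, convex and nonincreasing, and }\ 0\leq g\leq g(0)=\lambda K .
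\end{equation}
The assumption on the boundary at zero will be used only through
\begin{equation}\label{eq:H}
\int_0^1\frac{dx}{a(x)}=\infty .
\end{equation}
To see that \eqref{eq:H} holds, suppose that the integral is finite. Then the scale density $s'(x)=\exp\int_x^1\mu y/a(y)\,dy$ is bounded away from $0$ and $\infty$ on $(0,1]$, and the speed density $1/(as')$ is integrable there. A boundary near which both the scale and the speed measure are finite is both exit and entrance \cite[Chapter II]{BS}, which we have excluded.

For $l\in(0,K]$, let $u_l(x):=K-x$ on $[0,l]$, and continue $u_l$ to $[l,\infty)$ as the solution of
\begin{equation}\label{eq:ode}
au''=qu-\mu xu'-g
\end{equation}
with $u(l)=K-l$ and $u'(l)=-1$. The equation is linear with continuous coefficients and $a>0$ on $(0,\infty)$. Hence the solution exists on all of $[l,\infty)$, is unique, and depends continuously on the initial point and the initial data. By construction, $u_l$ is $C^1$ on $[0,\infty)$ and $C^2$ away from $l$.

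\begin{lemma}\label{lem:shoot}
There is an $l\in(0,K)$ such that $0\leq u_l\leq K$.
\end{lemma}

\begin{proof}
At a critical point, \eqref{eq:ode} reads $au''=qu-g$. Since $0\leq g\leq\lambda K$,
\begin{equation}\label{eq:max}
\text{in $(l,\infty)$, $u_l$ has no local minimum below $0$ and no local maximum above $\lambda K/q$.}
\end{equation}
Consider the sets
\[
L_-:=\{l\in(0,K]:u_l(x)<0\text{ for some }x\},\qquad
L_+:=\{l\in(0,K]:u_l(x)>K\text{ for some }x\}.
\]
They are open in $(0,K]$ by continuous dependence. They are disjoint by \eqref{eq:max}: as $0\leq u_l\leq K$ on $[0,l]$, a value above $K$ followed by a negative one would produce a local maximum above $K$, and the opposite order would produce a negative local minimum. Also $K\in L_-$, because $u_K(K)=0$ and $u_K'(K)=-1$. If we show that $L_-\neq(0,K]$, then by connectedness some $l$ lies in neither set, and the lemma follows.

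Let $\eps:=rK/(2q+2|\mu|)$. By \eqref{eq:H} we can choose $l\in(0,\eps)$ with $\frac{rK}{2}\int_l^\eps dx/a(x)>2$. Let $y$ be the largest point of $[l,\eps]$ such that $|u_l'|\leq1$ on $[l,y]$. On $[l,y]$ we have $u_l\geq K-\eps$, and so
\[
au_l''\geq q(K-\eps)-|\mu|\eps-\lambda K=rK/2 ,
\]
where the derivative at $l$ is taken from the right. Since $u_l'(y)-u_l'(l)\leq2$, the choice of $l$ gives $y<\eps$. Since $u_l''(y+)>0$, the maximality of $y$ then forces $u_l'(y)=1$. Thus $u_l$ is positive on $[0,y]$ and increasing at $y$, with $u_l(y)\geq K-\eps>\lambda K/q$. By \eqref{eq:max} it cannot become negative later, so $l\notin L_-$.
\end{proof}

The next lemma shows that a solution which stays in $[0,K]$ has all the other properties we need.

\begin{lemma}\label{lem:sign}
Let $l\in(0,K)$ be such that $u:=u_l$ satisfies $0\leq u\leq K$. Then
\begin{equation}\label{eq:Phi}
\Phi:=qu-\mu xu'-g\geq0\quad\text{on }[0,\infty).
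\end{equation}
Moreover, $u\in\cC$, and $u>h$ on $(l,\infty)$.
\end{lemma}

\begin{proof}
The function $\Phi$ is continuous on $[0,\infty)$ and locally Lipschitz on $(0,\infty)$, and $\Phi(0)=rK>0$. Away from $l$ we have $u''=\theta\Phi$, where $\theta:=0$ on $[0,l]$ and $\theta:=1/a$ on $(l,\infty)$. Put $\rho(x):=\exp\int_0^x\mu y\,\theta(y)\,dy$, and let $g'$ be the right derivative of $g$. Differentiating $\Phi$ and using $q-\mu=\lambda\xi$, we get
\begin{equation}\label{eq:key}
(\rho\Phi)'=\rho D\quad\text{a.e.},\qquad\text{where }D:=\lambda\xi u'-g' .
\end{equation}
Suppose that $\{\Phi<0\}$ is not empty, and let $(\alpha,\beta)$ be one of its components. Then $\alpha>0$ and $\Phi(\alpha)=0$. On $(\alpha,\beta)$ the function $u$ is concave and $g$ is convex, so $D$ is nonincreasing. Hence
\[
0>\rho(x)\Phi(x)=\int_\alpha^x\rho(y)D(y)\,dy\geq D(x)\int_\alpha^x\rho(y)\,dy,\qquad x\in(\alpha,\beta),
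\]
and therefore $D<0$ on $(\alpha,\beta)$. By \eqref{eq:key}, $\rho\Phi$ decreases there and cannot return to zero, so $\beta=\infty$. Also $\lambda\xi u'<g'\leq0$, so $u'<0$. Thus $u$ is concave and strictly decreasing on $(\alpha,\infty)$, which contradicts $u\geq0$. This proves \eqref{eq:Phi}.

Since $u$ is $C^1$ and $u''=\theta\Phi\geq0$, it is convex, and it lies above its tangent $K-x$. Together with $0\leq u\leq K$ this gives $u\in\cC$.

It remains to show that $u>K-x$ and $u>0$ on $(l,\infty)$. If $u(y)=K-y$ for some $y>l$, then $u=K-x$ on $[0,y]$ by convexity. In that case $\Phi$ is concave on $[0,y]$ with $\Phi(0)>0$ and $\Phi(y)\geq0$, which contradicts $\Phi=au''=0$ on $(l,y)$. Next, as $u\geq0\geq u'$ and $g\geq0$, equation \eqref{eq:ode} shows that $w:=u-u'$ satisfies $w'\geq-\left(1+(q+|\mu|x)/a\right)w$ on $(l,\infty)$. Since $w(l)>0$, $w$ stays positive. A zero of $u$ would be a minimum, and hence a zero of $w$. So $u>0$.
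\end{proof}

We now return to the stopping problems. Let
\[
\tau^0_l:=\inf\{t\geq0:X^0_t\leq l\},\qquad \tau_l:=\inf\{t\geq0:X_t\leq l\}.
\]
We will use the fact that It\^o's formula for a real semimartingale holds in its usual form for every $C^1$ function on $\R$ whose derivative is locally absolutely continuous \cite[Chapter IV, Theorem 71]{Pro}. This applies to $u_l$, extended by $K-x$ to $x<0$.

\begin{lemma}\label{lem:verify}
Let $l$ and $u$ be as in Lemma~\ref{lem:sign}. Then $Jf=u$, and $\tau^0_l$ is optimal in \eqref{eq:J}. If in addition $f=u$, then $V=u$, and $\tau_l$ is optimal in \eqref{eq:V}.
\end{lemma}

\begin{proof}
The function $k:=\Phi1_{[0,l]}$ is bounded and nonnegative. With the convention $u''(l):=0$,
\begin{equation}\label{eq:k}
(\A-q)u+\lambda Sf=-k\quad\text{on }[0,\infty).
\end{equation}
By It\^o's formula,
\[
M^0_t:=e^{-qt}u(X^0_t)+\int_0^te^{-qs}(\lambda Sf+k)(X^0_s)\,ds
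\]
is a local martingale. It is bounded, so $u(x)=\E\{M^0_\tau\}$ for every stopping time $\tau\leq\infty$. As $u\geq h$ and $k\geq0$, $u(x)$ is at least the expectation in \eqref{eq:J}. Equality holds for $\tau=\tau^0_l$, because $k=0$ on $(l,\infty)$ and $u=h$ on $[0,l]$.

In It\^o's formula for $u(X)$, compensating the jumps adds $\lambda(Su-u)$ to $\A u$. If $f=u$, then \eqref{eq:k} says that $\A u+\lambda(Su-u)-ru=-k$. Hence
\[
M_t:=e^{-rt}u(X_t)+\int_0^te^{-rs}k(X_s)\,ds
\]
is a bounded martingale. As before, $u(x)=\E\{M_\tau\}\geq\E\{e^{-r\tau}h(X_\tau)\}$, with equality for $\tau=\tau_l$.
\end{proof}

In particular $\{Jf=h\}=[0,l]$, so the number $l$ in Lemma~\ref{lem:shoot} is unique. We call it $l[f]$. The next two remarks compare our setting with that of \cite{Bay} and are not used in the proof of the theorem.

\begin{remark}\label{rem:same}
Let $R_bf(x)$ be the expectation in \eqref{eq:J} for $\tau=\tau^0_b$. In \cite{Bay} the threshold is defined as the unique $b\in(0,K)$ with $(R_bf)'(b+)=-1$. This is our $l[f]$. Indeed, $b=l[f]$ solves the equation by Lemma~\ref{lem:verify}. Conversely, fix $b\in(0,K)$ and consider the solutions of \eqref{eq:ode} on $[b,\infty)$ with $u(b)=K-b$ and $u'(b)=p\in\R$. The slopes $p$ for which $u$ goes below $0$, and those for which it goes above $K$, form disjoint open sets, exactly as in Lemma~\ref{lem:shoot}. Both are nonempty, since $u(x)$ is a nonconstant affine function of $p$ for $x>b$ close to $b$. So one of these solutions stays in $[0,K]$, and It\^o's formula up to $\tau^0_b$ shows that it equals $R_bf$ on $[b,\infty)$. If $(R_bf)'(b+)=-1$, this solution is $u_b$, and therefore $b=l[f]$.
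\end{remark}

\begin{remark}\label{rem:sharp}
Condition \eqref{eq:H} is necessary for Theorem~\ref{thm:main} to hold for all strikes. If it fails, choose $\delta\in(0,1)$ with $(q+|\mu|)\int_0^\delta dx/a(x)\leq1/2$, and let $K<\delta/2$. The conclusions of the theorem would give $0\leq V\leq1$, $-1\leq V'\leq0$ and $V'(0+)=-1$, and then $aV''\leq q+|\mu|$ a.e.\ on $(0,\delta)$. Hence $V'\leq-1/2$ on $(0,\delta)$ and $V(\delta)\leq K-\delta/2<0$, which is impossible. For the CEV volatility $\sigma(x)=\sigma x^{-\gamma}$, \eqref{eq:H} means $\gamma\leq1/2$. The values $\gamma\in(1/2,1)$ are listed among the examples in \cite{Bay}, but they do not satisfy the boundary assumption made there.
\end{remark}

\begin{thm}\label{thm:main}
Let $v_0:=h$, $v_{n+1}:=Jv_n$ and $v_\infty:=\sup_nv_n$. Then $V=v_\infty\in\cC$, so $V$ is convex, and $0\leq V-v_n\leq K(\lambda/q)^n$. With $l_\infty:=l[v_\infty]\in(0,K)$,
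\begin{equation}\label{eq:opt}
V(x)=\E\left\{e^{-r\tau_{l_\infty}}h(X_{\tau_{l_\infty}})\right\},\qquad x\geq0 .
\end{equation}
Furthermore, $V\in C^1((0,\infty))\cap C^2((0,\infty)\setminus\{l_\infty\})$, and
\begin{align}
V&=h,\qquad(\A-(r+\lambda))V+\lambda SV\leq0\qquad\text{on }(0,l_\infty),\label{eq:qvi1}\\
V&>h,\qquad(\A-(r+\lambda))V+\lambda SV=0\qquad\text{on }(l_\infty,\infty).\label{eq:qvi2}
\end{align}
\end{thm}

\begin{proof}
The set $\cC$ contains $h$ and is complete in the supremum norm. By the three lemmas, $J$ maps $\cC$ into itself. It is immediate from \eqref{eq:J} that $J$ preserves order and that
\[
\|Jf_1-Jf_2\|_\infty\leq\frac{\lambda}{q}\,\|f_1-f_2\|_\infty .
\]
Since $\lambda<q$, $J$ has a unique fixed point $f\in\cC$, and $\|f-v_n\|_\infty\leq K(\lambda/q)^n$. The sequence $(v_n)$ increases because $v_1\geq h=v_0$, so $f=v_\infty$.

Now apply the lemmas to this $f$. They give $u_{l_\infty}=Jf=f$, so the second part of Lemma~\ref{lem:verify} yields $V=u_{l_\infty}=v_\infty$ and \eqref{eq:opt}. The smoothness of $V$ holds by the construction of $u_{l_\infty}$. Finally, \eqref{eq:qvi1} and \eqref{eq:qvi2} follow from \eqref{eq:k} and Lemma~\ref{lem:sign}.
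\end{proof}

\end{document}
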